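# Geometric Search Is Asymptotically Bayes-Optimal for High-Dimensional Isotropic Gaussian Processes Between Linear and Cubic Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Bayesian optimization* maintains a posterior, whereas *optimistic optimization* only descends through cells defined by the geometry of the kernel. We determine, to leading order in high dimension, a range of budgets in which the posterior brings no advantage. Let $f$ be a Gaussian process sample on the unit sphere of $\mathbb R^m$, with a fixed isotropic kernel that is valid in every dimension and has a Hölder canonical metric. For every budget $m\ll N\ll m^3$, the best expected value that any method can return is $(\mathrm{ALG}+o(1))\sqrt m$. Here $\mathrm{ALG}$ is the explicit constant known from spherical spin glasses. A posterior-free descent comes within $\varepsilon\sqrt m$ of this value with $O_\varepsilon(m)$ evaluations. Our main result is the converse. It holds for all methods that make $c_\varepsilon m^3$ adaptive linear queries, with unlimited computation and no stability assumption. The exponent three cannot be increased for this class of kernels.

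## 1 Introduction

Bayesian optimization (BO) consults a Gaussian process (GP) posterior before each evaluation. When the objective is moderately cheap, inference and the maximization of the acquisition function dominate the run-time. Grosse, Zhang and Hennig (2022) proposed to drop both. Their method, GP-OO, turns the kernel into a pseudo-metric and applies optimistic optimization (OO) to a tree of cells. In their experiments this trade pays off for stationary kernels but not for a quadratic kernel.

This raises the question of how much is lost by giving up the posterior. Their regret bound $\tilde O(N^{1-\alpha/m})$ does not settle it. The bound makes no comparison with the best Bayesian method, and it is informative only when the budget $N$ is exponential in the dimension $m$.

We study budgets that are polynomial in $m$, for isotropic Hölder kernels on the sphere, as $m\to\infty$. The optimal performance turns out to have a long plateau. Once $N\gg m$, a simple geometric descent reaches the value $\mathrm{ALG}\sqrt m$ to leading order. As long as $N\ll m^3$, nothing does better, not even the exact Bayes-optimal policy. The plateau can lie far below the maximum. For the squared exponential kernel it is below $2\sqrt m$ at every length-scale $\ell$, although the maximum is at least of order $\sqrt{m\log(1/\ell)}$ for small $\ell$.

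The constant $\mathrm{ALG}$, and algorithms that reach it using derivatives, come from spin glass theory. There, matching limits were proved for algorithms that are *stable* under perturbations of the objective. Our main contribution is a limit for arbitrary methods, with the optimal exponent in the number of queries.

Section 3 describes the descent, and Section 4 discusses earlier work. Section 5 states the results, and Section 6 applies them to common kernels. Proofs are in the Supplement.

## 2 Background

### 2.1 Bayesian Optimization (BO)

Let $\mathcal X$ be the unit sphere of $\mathbb R^m$, let $f\sim\mathcal{GP}(0,k)$, and let $f^*=\max_{\mathcal X}f$. An evaluation at $x$ returns $y(x)=f(x)+\mathcal N(0,\lambda)$ with fresh noise. The variance $\lambda\ge0$ is fixed. A method chooses its points adaptively, possibly at random, and returns $\hat x\in\mathcal X$. The Bayes-optimal value is
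$$V_N=\sup\{\mathbb E f(\hat x):\text{ methods with at most }N\text{ evaluations}\}.$$
The optimal expected simple regret is $\mathbb Ef^*-V_N$.

Our impossibility result allows more than evaluations. A *linear query* returns one adaptively chosen coordinate of a jointly measurable process that is jointly Gaussian with $f$. Function values, integrals and partial derivatives (where they exist) are examples.

### 2.2 Optimistic Optimization (OO)

OO organizes the domain into a tree of shrinking cells (Munos, 2011). It scores each cell by the value at its center plus a bonus for its size, and refines the cell with the best score. GP-OO measures size in the canonical pseudo-metric
$$d(x,y)=\big(\mathbb E(f(x)-f(y))^2\big)^{1/2}.$$
The bonuses are fixed before any data are seen, and no regression is carried out.

## 3 Geometric Search in High Dimension

### 3.1 Canonical pseudo-metric

**Assumption 1.** The kernel is $k(x,y)=\xi(\langle x,y\rangle)$, where $\xi(t)=\sum_{p\ge0}\gamma_p^2t^p$ is non-constant, does not depend on $m$, and has $\xi(1)=1$. Moreover, $d(x,y)\le C|x-y|^\alpha$ for some $C,\alpha>0$.

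By Schoenberg (1942), every continuous isotropic kernel that is valid on spheres of all dimensions has such an expansion. After normalization, the assumption covers the squared exponential, rational quadratic and polynomial kernels, and all Matérn kernels. Since $d^2=2-2\xi$, knowing $\xi$ amounts to knowing the metric.

### 3.2 The value of a cell

Let $G_p\in(\mathbb R^m)^{\otimes p}$ have independent standard normal entries. We may write
$$f(x)=\sum_p\gamma_p\langle G_p,x^{\otimes p}\rangle. \tag{1}$$
This extends $f$ to the interior of the ball, where we do not evaluate it. An interior point $a$ is the center of the cell
$$\mathcal X(a)=\{a+ru:\ u\perp a,\ |u|=1\},\qquad r=\sqrt{1-|a|^2}.$$
Good centers have values of order $\sqrt m$. In contrast, $f$ at a random point of a given cell differs from $f(a)$ by only $O(1)$. Sampling a cell therefore reveals its central value, and $O(m)$ samples reveal a good direction in which to move its center.

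### 3.3 Choosing the radii

Let $q_*=\inf\{q\in(0,1):q\xi''(q)\ge\xi'(q)\}$, with $q_*=1$ if this set is empty. The function $q\xi''(q)-\xi'(q)$ is nondecreasing, and $q_*=0$ exactly when $\xi'(0)=0$. Define
$$\mathrm{ALG}=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''(t)}\,dt. \tag{2}$$
The integral is finite under Assumption 1, because $\xi''(t)(1-t)^2\le2(1-\xi(t))$. Put $w_0=\sqrt{\xi'(q_*)/q_*}$, or $w_0=0$ if $q_*=0$.

A *schedule* $0=q_0<\dots<q_J<1$ prescribes the squared norms of the centers. With the convention $\xi'(q_{-1})=0$, its gain is
$$\sum_{j=0}^{J-1}\sqrt{(q_{j+1}-q_j)\,(\xi'(q_j)-\xi'(q_{j-1}))}. \tag{3}$$

For every $\varepsilon>0$ there is a schedule with gain at least $\mathrm{ALG}-\varepsilon$. If $\xi$ is affine, take one step with $q_1$ close to $1$. Otherwise use two stages.

1. If $q_*>0$, iterate $q_{j+1}=\xi'(q_j)/w_0^2$ many times. Since $\xi'(q)/q$ decreases strictly on $(0,q_*)$, the iterates increase to $q_*$. Their terms in (3) equal $w_0(q_{j+1}-q_j)$, so their sum tends to $\sqrt{q_*\xi'(q_*)}$.
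2. Continue in small equal steps until close to $1$. These terms form Riemann sums for $\int\sqrt{\xi''}$.

### 3.4 Cell descent

**Algorithm 1 (cell descent).** The inputs are a schedule, a batch size $n$ and a precision $\varepsilon'$. Let $\bar a$ denote $a$ rounded to the grid $(\varepsilon'/\sqrt m)\mathbb Z^m$ and rescaled to its original norm. Put $r_j=\sqrt{1-q_j}$ and $a_0=0$. For $j=0,\dots,J-1$:

1. Draw uniform unit vectors $u_1,\dots,u_n\perp\bar a_j$.
2. Compute $\sum_i\big(y(\bar a_j+r_ju_i)-y(\bar a_j-r_ju_i)\big)u_i$.
3. Remove its components along $e_1,\dots,e_j$ and normalize to obtain $e_{j+1}$. If $\xi'(0)=0$, take $e_1$ to be a fixed unit vector instead.
4. Set $a_{j+1}=a_j+\sqrt{q_{j+1}-q_j}\,e_{j+1}$.

Return a uniform point of $\mathcal X(\bar a_J)$.

All cells at one level are congruent, so they would receive the same optimistic bonus, and only their central values need to be compared. Unlike GP-OO, the method never backtracks. It uses the kernel only through its input parameters. It needs $O(m)$ operations per evaluation, which is the cost of writing down the point.

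## 4 Related Work

**Work on Bayesian and optimistic optimization.** Fast rates for adaptive search on a Brownian path are due to Calvin et al. (2017) and Grill et al. (2018). Recent nearly tight Bayesian regret bounds, such as those of Zheng (2026), keep the dimension fixed. Wüthrich et al. (2021) give guarantees for large finite domains. Benning and Döring (2024) show that gradient span methods make asymptotically deterministic progress on isotropic fields in high dimension; see also Benning (2025).

**Work on spin glasses.** The field (1) is the mixed spherical spin glass. Subag (2021) reached $\int_0^1\sqrt{\xi''}$ by orthogonal steps along Hessian eigenvectors. El Alaoui et al. (2021) and Sellke (2024) developed message-passing algorithms of this kind, the latter with an external field. Algorithm 1 adapts these ideas using the sphere-sampling gradient estimate of Flaxman et al. (2005), and we claim little novelty for it.

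The closest results to our main theorem are those of Huang and Sellke (2022, 2023). They identify (2) as the limit for algorithms that depend on $G$ in a Lipschitz way. This covers gradient descent and Langevin dynamics on dimension-free time scales. Related barriers hold for low-degree polynomials (Gamarnik et al., 2020; Huang and Sellke, 2025). These arguments rest on stability, which a policy that repeatedly maximizes an acquisition function need not have. Our class of methods is incomparable with theirs, because a stable algorithm may read all of $G$.

**Work on query complexity.** Addario-Berry and Maillard (2020) prove an unconditional threshold for Gaussian fields on a tree, where different branches have independent increments. Simchowitz et al. (2018) prove adaptive query bounds for eigenvector problems. We know of no earlier proof that (2) limits arbitrary methods with polynomially many queries.

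## 5 Regret

All statements in this section are under Assumption 1.

**Theorem 1.** *For every $\varepsilon>0$ there are $c>0$ and $m_0$, depending only on $\xi$ and $\varepsilon$, with the following property. If $m\ge m_0$, every method that makes at most $cm^3$ adaptive linear queries and returns $\hat x\in\mathcal X$ satisfies*
$$\mathbb P\big(f(\hat x)\ge(\mathrm{ALG}+\varepsilon)\sqrt m\big)\le e^{-cm}.$$

The proof finds a cell descent hidden in any method. With $cm^3$ queries, the terms of order three and higher around a center can be seen only in directions that correlate with a list of $e^{\beta m}$ vectors, where $\beta$ is small. We replay the method and move a center towards its eventual output whenever the remaining displacement correlates with this list. This happens a bounded number of times. Each move can exploit only a quadratic model of $f$, and the best possible gains of these models add up to (2).

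**Proposition 2.** *For every $\varepsilon>0$ there is $C=C(\xi,\lambda,\varepsilon)$ such that, for large $m$, Algorithm 1 with suitable inputs uses at most $Cm$ evaluations and achieves $\mathbb Ef(\hat x)\ge(\mathrm{ALG}-\varepsilon)\sqrt m$.*

**Corollary 3.** *If $N/m\to\infty$ and $N/m^3\to0$, then*
$$V_N=(\mathrm{ALG}+o(1))\sqrt m.$$
*The smallest expected cumulative regret over $N$ evaluations is then $N(\mathbb Ef^*-\mathrm{ALG}\sqrt m)+o(N\sqrt m)$.*

*Suppose the kernel is stationary, $k(x,y)=\varphi(|x-y|)$, and is valid on Euclidean spaces of all dimensions. Then these statements and Theorem 1 also hold when the domain is the unit ball, with $\xi(t)=\varphi(\sqrt{2-2t})$.*

Neither end of the range can be moved in general.

**Proposition 4.**

1. *$V_N\le\sqrt N$ for all $N$.*
2. *For $\xi(t)=t^3$, $\lambda=0$ and $N=\binom{m+2}{3}$, we have $V_N/\sqrt m\to E_0\approx1.657$, whereas $\mathrm{ALG}=2\sqrt{2/3}\approx1.633$.*
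3. *For every $\xi$ and $\varepsilon>0$ there is $K$ such that $V_{m^K}\ge\mathbb Ef^*-\varepsilon\sqrt m$ for large $m$.*

## 6 Examples

**Squared exponential kernel.** Here $\xi(t)=e^{(t-1)/\ell^2}$, and (2) gives
$$\mathrm{ALG}=\begin{cases}1/\ell,&\ell\ge1,\\ 2-e^{(1-\ell^{-2})/2},&\ell<1.\end{cases}$$
For small $\ell$, Sudakov's inequality applied to an $\ell$-separated set gives $\mathbb Ef^*\ge c\sqrt{m\log(1/\ell)}$. The fraction of the maximum that a sub-cubic budget can find therefore tends to zero with $\ell$.

**Quadratic kernel.** For $\xi(t)=t^2$ we get $\mathrm{ALG}=\sqrt2$. This is also the limit of $f^*/\sqrt m$, the scaled top eigenvalue of a Gaussian symmetric matrix. On the kernel that Grosse et al. chose as a bad case for GP-OO, cell descent thus finds any fixed fraction below one of the maximum with $O(m)$ evaluations. The model has order $m^2$ parameters.

**Methods with derivatives.** A gradient costs $m$ linear queries, and a Hessian costs at most $m^2$. For smooth kernels, Theorem 1 therefore covers any use of $cm^2$ gradients or $cm$ Hessians. This includes discretized Langevin dynamics with arbitrary restarts and tuning. It also covers $cm^3$ steps of simulated annealing.

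## 7 Conclusion

For isotropic Hölder priors on high-dimensional spheres, geometric and probabilistic search perform equally well to leading order between linear and cubic budgets. Global regression eventually approaches the maximum, but it cannot raise the leading-order value above the plateau before the budget is of order $m^3$.

The results are asymptotic, and the constant $c$ in our proof is very small. They do not exclude lower-order gains from a posterior, or gains when $N$ is proportional to $m$. We do not treat the cube. We also leave open where the plateau ends for a particular kernel such as the squared exponential.

## Supplement: Theoretical Analysis

### A.1 Background

Put $h=f/\sqrt m$. We write $P_E$ for the orthogonal projection onto $E$, and $P_E^\perp=I-P_E$.

A *list* is a finite set of unit vectors. A vector $z$ is *$\theta$-orthogonal* to a list if $|\langle z,u\rangle|\le\theta$ for every $u$ in it. A *word* is a tensor $x_1\otimes\dots\otimes x_p$ whose factors lie in the unit ball. The injective norm $\|T\|_{\rm inj}$ is the supremum of $|\langle T,X\rangle|$ over words $X$.

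We use five standard facts. See Adler and Taylor (2007) for the Gaussian inequalities.

**F1 (Concentration).** A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\sigma^2}$. The same holds for the supremum of a bounded Gaussian process with variances at most $\sigma^2$.

**F2 (Sudakov–Fernique).** If two Gaussian processes have equal means and the first has smaller increment variances, then it has the smaller expected supremum.

**F3 (Nets).** The unit ball and sphere of $\mathbb R^n$ have $\eta$-nets of size at most $(1+2/\eta)^n$. If $z$ is $\theta$-orthogonal to a $\frac12$-net of the unit sphere of a subspace $U$, then $|P_Uz|\le2\theta$. The injective norm of a tensor of order $p$ is at most twice its maximum over words from a $\frac1{2p}$-net. In particular, $\mathbb E\|G_p\|_{\rm inj}\le Cp\sqrt m$ for $p\ge1$.

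**F4 (Dudley's bound).** Under Assumption 1, the metric entropy of $\mathcal X$ at scale $s$ is at most $Cm\log(C/s)$. Hence $\mathbb E\sup_{\mathcal X}|h|^2\le C$. Let $h_{>\bar p}$ collect the terms of degree above $\bar p$, and let $\sigma^2=\sum_{p>\bar p}\gamma_p^2$. Then $\mathbb E\sup_{\mathcal X}|h_{>\bar p}|\le C\sigma\sqrt{\log(C/\sigma)}$, which tends to zero as $\bar p\to\infty$, uniformly in $m$.

**F5 (Adaptive conditioning).** Suppose a standard Gaussian vector is measured in directions chosen from the earlier answers, up to a bounded stopping time. Let $E$ be the span of these directions. Given the data, the component of the vector in $E^\perp$ is standard Gaussian. This follows by orthonormalizing the directions and using induction.

### A.2 Reduction to polynomial kernels

For a polynomial $\xi$ of degree at most $\bar p$, regard $G=(G_0,\dots,G_{\bar p})$ as a standard Gaussian vector in $\mathcal T=\bigoplus_{p\le\bar p}(\mathbb R^m)^{\otimes p}$. A *measurement* returns $\langle G,u\rangle$ for a chosen $u\in\mathcal T$. Define
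$$F_\xi(w)=\frac{\xi'(0)}{2w(0)}+\frac12\int_0^1\Big(w(t)+\frac{\xi''(t)}{w(t)}\Big)dt.$$

**Proposition 5.** *Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(1)\le1$. Let $\varepsilon>0$, and let $w:[0,1]\to\mathbb R$ be nondecreasing with $w\ge\sqrt{\xi''}+\varepsilon$. There is $c>0$ such that, for large $m$, every deterministic method with at most $cm^3$ adaptive measurements satisfies $h(\hat x)\le F_\xi(w)+\varepsilon$ with probability at least $1-e^{-cm}$.*

**Proof of Theorem 1, given Proposition 5.** By F4 and F1, we can choose $\bar p\ge3$ so that $\sup_{\mathcal X}|h_{>\bar p}|\le\varepsilon$ outside an exponentially unlikely event. Let $\xi_0$ be the truncated kernel.

By Gaussian regression, the process of query answers is a linear function of $(G_0,\dots,G_{\bar p})$ plus an independent process. Condition on that process, on the noise and on the randomness of the method. What remains is a deterministic method that makes measurements.

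Let $w_*=\max(w_0,\sqrt{\xi''})$. It equals $w_0$ below $q_*$ and $\sqrt{\xi''}$ above $q_*$. Hence $F_\xi(w_*)=\mathrm{ALG}$, with the convention $0/0=0$. Take
$$w=\min(w_*,W)+\varepsilon,\qquad W=\max\big(w_*(0),\sqrt{\xi_0''(1)}\big).$$
The map $x\mapsto x+s/x$ is increasing and $1$-Lipschitz for $x\ge\sqrt s$. Since $\xi_0''\le\xi''$, it follows that $F_{\xi_0}(w)\le\mathrm{ALG}+\varepsilon$.

Proposition 5 for $\xi_0$ now gives $h(\hat x)\le\mathrm{ALG}+3\varepsilon$ outside an exponentially unlikely event. Rescale $\varepsilon$. ∎

In Sections A.3 to A.5, $\xi$ is a polynomial as in Proposition 5. The constants $C,C_0,C_1$ depend only on $\xi$ and $\bar p$.

### A.3 What a sub-cubic number of measurements can see

The first lemma is deterministic. Its induction is in the spirit of Latała's (2006) entropy estimates, and its rounding step is a form of Maurey's empirical method. It is essential that $\theta$ does not depend on $\beta$.

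**Lemma 1.** *For every $p\ge1$ and $\eta\in(0,1)$ there is $\theta>0$ with the following property. For every $\beta>0$ there is $c>0$ such that, for large $m$, every operator $0\preceq M\preceq I$ on $(\mathbb R^m)^{\otimes p}$ with $\operatorname{tr}M\le cm^p$ admits a list $\mathcal L$ of size at most $e^{\beta m}$ for which*
$$\langle X,MX\rangle\le\eta$$
*for all words $X$ whose factors are all $\theta$-orthogonal to $\mathcal L$.*

**Proof of Lemma 1.** Let $p=1$. The eigenvectors of $M$ with eigenvalues above $\eta/2$ span a space of dimension at most $2cm/\eta$. Take a $\frac12$-net of its unit sphere. By F3, $\langle z,Mz\rangle\le\eta/2+4\theta^2$. So $\theta=\eta/16$ works, and the net is small enough if $c$ is small.

Now let $p\ge2$. Let $\theta$ be the minimum of $\eta/16$ and the constant for $(p-1,\eta^2/64)$.

*Construction of the list.* For $y\in\mathbb R^m$, let $I_yZ=Z\otimes y$ and $M_y=I_y^\top MI_y$. Then $\operatorname{tr}M_y=y^\top Sy$ for a matrix $S\succeq0$ with $\operatorname{tr}S=\operatorname{tr}M$. Let $U$ be spanned by the eigenvectors of $S$ with eigenvalues above $\sqrt c\,m^{p-1}$. Then $\dim U\le\sqrt c\,m$.

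Put $\sigma=R/\sqrt m$ and
$$\mathcal Y=\{y\in\sigma\mathbb Z^m:\|y\|_1\le4\sqrt m\}.$$
With $b=\lfloor4m/R\rfloor$ we have $|\mathcal Y|\le\binom{2m+b}{b}$. Choose $R=R(\beta)$ so large that this is at most $e^{\beta m/3}$.

Call $y\in\mathcal Y$ *admissible* if $y^\top Sy\le4(\sqrt c+R^2c)m^{p-1}$. Let $\Pi_y$ project onto the eigenvectors of $M_y$ with eigenvalues above $\eta^2/16$. For admissible $y$,
$$\operatorname{tr}\Pi_y\le64\eta^{-2}(\sqrt c+R^2c)\,m^{p-1}.$$
If $c$ is small, the induction hypothesis applies to $\Pi_y$ with parameters $\eta^2/64$ and $\beta/3$. It yields a list $\mathcal L_y$. Let $\mathcal L$ be the union of these lists and a $\frac12$-net of the unit sphere of $U$. Its size is at most $e^{2\beta m/3}+5^{\sqrt c\,m}\le e^{\beta m}$.

*Verification.* Let $X=Z\otimes z_p$ be a word as in the statement, and put $z=P_U^\perp z_p$. Replacing $z_p$ by $z$ changes $\langle X,MX\rangle$ by at most $4\theta\le\eta/4$. Define the linear map $Tv=I_v^\top MI_zZ$. Its Frobenius norm is $|MI_zZ|\le1$.

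Round each coordinate of $z$ independently and without bias to an adjacent multiple of $\sigma$. The result $y$ satisfies
$$\mathbb E\|y\|_1\le\sqrt m,\qquad \mathbb E\,y^\top Sy\le(\sqrt c+R^2c)m^{p-1},\qquad \mathbb E|T(y-z)|^2\le\sigma^2.$$
Apply Markov's inequality to each of the three quantities. It follows that some admissible $y$ has $|T(y-z)|\le2\sigma$, which is at most $\eta/4$ for large $m$. For this $y$ we have $|Ty|\le2$ and $|\Pi_yZ|\le\eta/8$.

Put $Z'=Z-\Pi_yZ$. By the Cauchy–Schwarz inequality for $M$,
$$\langle Ty,Z'\rangle=\langle MI_zZ,I_yZ'\rangle\le\langle Z',M_yZ'\rangle^{1/2}\le\eta/4.$$
Therefore
$$\langle I_zZ,MI_zZ\rangle=\langle Tz,Z\rangle\le\frac\eta4+\langle Ty,\Pi_yZ\rangle+\langle Ty,Z'\rangle\le\frac{3\eta}4.\qquad∎$$

**Lemma 2.** *For every $\eta>0$ there is $\theta\in(0,1)$ such that, for every $\beta>0$, the following holds for some $c>0$ and all large $m$. For each subspace $E\subset\mathcal T$ with $\dim E\le2cm^3$ and each $|a|\le1$, there is a list $\mathcal L(E,a)$ of size at most $e^{\beta m}$ with this property. If at least three factors of a word $X\in\mathcal T$ are $3\theta$-orthogonal to $\mathcal L(E,a)$, and all its other factors equal $a$, then $|P_EX|\le\eta$.*

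**Proof of Lemma 2.** Fix the order of the word and a set of $p\ge3$ positions. The linear map $A$ that inserts $a$ in the other positions is a contraction. Hence $M=A^\top P_EA$ satisfies $0\preceq M\preceq I$ and $\operatorname{tr}M\le\dim E\le2cm^p$. Apply Lemma 1 to each of the at most $2^{\bar p+1}$ patterns, take the union of the lists, and adjust the constants. ∎

The lists can be chosen measurably. To see this, apply Lemma 1 to a fine finite net of operators and use the nearest one. If $E$ is orthogonal to all tensors of order at least three, we take the list to be empty.

**Lemma 3.** *In the setting of F5, let $\tilde G$ be an independent copy of $G$, and put $G'=P_E^\perp G+P_E\tilde G$. Then $G'$ is standard Gaussian and independent of the data. For every $\tau>0$ there is $\eta=\eta(\tau,\bar p)>0$ such that, with probability at least $1-2e^{-m}$, all words $X\in\mathcal T$ satisfy*
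$$|\langle G-G',X\rangle|\le C_0\sqrt m,\qquad\text{and}\qquad |\langle G-G',X\rangle|\le\tau\sqrt m\ \text{ if }|P_EX|\le\eta.$$

**Proof of Lemma 3.** The first claim follows from F5. Let $u_t$ be the orthonormalized directions. Then $G-G'=\sum_t\langle G-\tilde G,u_t\rangle u_t$, and each coefficient is $\mathcal N(0,2)$ given the past. For fixed $X$ and $s$, the exponential martingale gives
$$\mathbb E\exp\big(s\langle G-G',X\rangle-s^2|P_EX|^2\big)=1.$$
Consequently,
$$\mathbb P\big(|\langle G-G',X\rangle|>x,\ |P_EX|\le b\big)\le2e^{-x^2/4b^2}. \tag{4}$$
Taking $b=1$ and using F3 proves the first bound with probability at least $1-e^{-m}$.

Next apply (4), with $b=(\bar p+1)\eta$, to all words from an $\eta$-net of the ball. Replacing each factor of a word by a nearest net point changes $|P_EX|$ by at most $\bar p\eta$. By the first bound, it changes $\langle G-G',X\rangle$ by at most $\bar p\eta C_0\sqrt m$. Outside a further event of probability $e^{-m}$, the condition $|P_EX|\le\eta$ thus implies
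$$|\langle G-G',X\rangle|\le C\eta\sqrt{m\log(3/\eta)}.$$
Choose $\eta$ small. ∎

### A.4 Upper bound on the gain of one step

Let $\nu_B$ be the empirical eigenvalue distribution of a symmetric matrix $B$. Let $\mathrm{sc}_s$ be the semicircle law of variance $s$, and let $W_1$ be the Wasserstein distance. Uniform control of the Hessian, as in the next lemma, goes back to Subag (2021).

**Lemma 4.** *There are numbers $\varepsilon_m\to0$ such that, for large $m$ and with probability at least $1-2e^{-m}$, the following holds for all $|a|\le1$. The first three derivatives of $h$ at $a$ have injective norm at most $C_1$, and*
$$W_1\big(\nu_{\nabla^2h(a)},\mathrm{sc}_{\xi''(|a|^2)}\big)\le\varepsilon_m.$$

**Proof of Lemma 4.** The derivative bounds follow from F3 and F1.

Fix $a$. On $a^\perp$, the Hessian is a matrix from the Gaussian orthogonal ensemble with off-diagonal variance $\xi''(|a|^2)/m$. The remaining row and column have expected Frobenius norm $O(1)$. By Wigner's theorem and the Hoffman–Wielandt inequality (Anderson et al., 2010), the expected distance tends to zero, uniformly in $a$.

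The same inequality shows that the distance is a $C/m$-Lipschitz function of $G$. By F1, it exceeds its mean by $m^{-1/4}$ with probability at most $e^{-m^{3/2}/C}$. Take a union bound over a $1/m$-net, and extend to all $a$ using the bound on the third derivative. ∎

**Lemma 5.** *Let $0\le s\le s'$, $\kappa\ge0$ and $w\ge\sqrt s+\varepsilon$ range over a bounded set, and fix $\zeta>0$. Let $B$ be a deterministic symmetric matrix with $W_1(\nu_B,\mathrm{sc}_s)\le\varepsilon_m$. Obtain $\tilde B$ by lowering all eigenvalues above $2\sqrt s$ to $2\sqrt s$. Let $Y$ be a centered Gaussian process on a subspace of $\mathbb R^m$ with*
$$m\,\mathbb E\,Y(v)Y(v')=\kappa\langle v,v'\rangle+\tfrac12(s'-s)\langle v,v'\rangle^2. \tag{5}$$
*Fix $\delta\in[0,1]$ such that $\operatorname{Var}Y(v)\le1/m$ when $|v|^2=\delta$. For large $m$, with probability at least $1-e^{-\zeta^2m/8}$,*
$$\sup_{|v|^2=\delta}\Big(\tfrac12v^\top\tilde Bv+Y(v)\Big)\le\frac\delta2\Big(w+\frac{s'}w\Big)+\frac\kappa{2w}+\zeta.$$

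**Proof of Lemma 5.** Put $\sigma^2=\kappa+(s'-s)\delta$. On the sphere $|v|^2=\delta$, equation (5) gives
$$m\,\mathbb E(Y(v)-Y(v'))^2\le\sigma^2|v-v'|^2.$$
By F2, we may bound the expected supremum after replacing $Y(v)$ by $\sigma\langle g,v\rangle/\sqrt m$, where $g$ is standard Gaussian.

Let $\omega=w+s/w$. The gap $\omega-2\sqrt s=(w-\sqrt s)^2/w$ is bounded away from zero. Add and subtract $\omega|v|^2/2$, and maximize the resulting concave quadratic over $\mathbb R^m$. The expected supremum is then at most
$$\frac{\omega\delta}2+\frac{\sigma^2}{2m}\operatorname{tr}(\omega I-\tilde B)^{-1}.$$
The function $x\mapsto(\omega-\min(x,2\sqrt s))^{-1}$ is Lipschitz. Its integral under $\mathrm{sc}_s$ is the Stieltjes transform at $\omega$, which equals $1/w$. So the last display equals
$$\frac{\omega\delta}2+\frac{\sigma^2}{2w}+o(1)=\frac\delta2\Big(w+\frac{s'}w\Big)+\frac\kappa{2w}+o(1).$$
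Apply F1 with deviation $\zeta/2$. ∎

### A.5 Proof of Proposition 5

We choose constants in the following order.

- Take $\tau>0$ small in terms of $\xi$ and $\varepsilon$.
- Take $\eta$ from Lemma 3 and then $\theta$ from Lemma 2. Put $J_{\max}=\theta^{-2}+1$.
- Take $\zeta\le\theta$ so small that $J_{\max}\zeta$ is small in terms of $\xi$ and $\varepsilon$. Put $n_{\max}=\zeta^{-2}+1$.
- Put $\beta=\zeta^2/(64n_{\max})$, and take $c$ from Lemma 2.

Fix a deterministic method with $N\le cm^3$ measurements and output $\hat x$.

**Step 1: Replaying the method.** We rerun the method with knowledge of $\hat x$, inserting some additional measurements. The construction is an energy increment argument in the style of Frieze and Kannan (1999).

The replay keeps track of:

- the span $E$ of all directions measured so far;
- orthonormal vectors $e_1,e_2,\dots$, which span $V\subset\mathbb R^m$;
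- the *residual* $z=P_V^\perp\hat x$;
- the *center* $a=\sum_ix_ie_i$, where $x_i$ is $\langle\hat x,e_i\rangle$ rounded towards zero to a multiple of $1/m$.

To *absorb* a unit vector $u\notin V$ is to append $P_V^\perp u/|P_V^\perp u|$ to the $e_i$ and update $z$ and $a$. This lowers $|z|^2$ by at least $\langle z,u\rangle^2$.

Let $K(a)\subset\mathcal T$ be spanned by the directions that give the entries of $\nabla h(a)$ and $\nabla^2h(a)$. Its dimension is at most $2m^2$.

Start with $E=\{0\}$, $V=\{0\}$, $a_0=0$ and $\mathcal S_0=\emptyset$. Phase $j=1,2,\dots$ has three parts.

**(a)** Measure $K(a_{j-1})$, and put $B_j=\nabla^2h(a_{j-1})$. Let $U_j$ be spanned by the eigenvectors of $B_j$ with eigenvalues above $2\sqrt{\xi''(|a_{j-1}|^2)}+\zeta$. If $5^{\dim U_j}\le e^{\beta m}$, let $\mathcal N_j$ be a $\frac12$-net of its unit sphere as in F3. Otherwise let $\mathcal N_j$ be empty.

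**(b)** Resume the method. Before measuring its next direction $u$, test whether $z$ is $\theta$-orthogonal to $\mathcal L(E+\mathbb Ru,a_{j-1})$. If so, make the measurement and continue. If not, leave it pending, absorb a list vector that violates the test, and end part (b). Part (b) also ends if the method terminates.

In either case, put $E_j=E$ and $\mathcal L_j=\mathcal L(E_j,a_{j-1})$. If the method has terminated, absorb $\hat x$ unless it lies in $V$, set $a_j=a$ and $J=j$, and stop.

**(c)** Let $g_j(a)=\nabla h(a_{j-1})+B_j(a-a_{j-1})$. Let $\mathcal S_j(a)$ consist of $\mathcal L_j$, $\mathcal N_j$ and, if $g_j(a)\ne0$, the vector $g_j(a)/|g_j(a)|$. As long as $z$ is not $\zeta$-orthogonal to
$$\mathcal S_{j-1}\cup\mathcal S_j(a)\cup\mathcal L(E_j+K(a),a),$$
absorb a violating vector and recompute this set for the new center. When no violation remains, put $a_j=a$, $g_j=g_j(a_j)$ and $\mathcal S_j=\mathcal S_j(a_j)$. Part (c) makes no measurements.

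Every phase but the last lowers $|z|^2$ by at least $\theta^2$. Every absorption other than that of $\hat x$ lowers it by at least $\zeta^2$. Hence $J\le J_{\max}$, and there are at most $n_{\max}$ absorptions. All subspaces of $\mathcal T$ that occur have dimension at most $N+2m^2(J_{\max}+1)\le2cm^3$, so their lists exist.

Put $v_j=a_j-a_{j-1}$, $\delta_j=|v_j|^2$, $q_j=|a_j|^2$ and $v_{J+1}=0$. The $v_j$ are orthogonal, so $q_j=\delta_1+\dots+\delta_j\le1$. Let $z_j$ be the residual after phase $j$, with $z_0=\hat x$ and $z_J=0$. For large $m$,
$$|v_j-(z_{j-1}-z_j)|\le\zeta,\qquad |a_J-\hat x|\le\zeta.$$

We claim that $z_{j-1}$ is $\theta$-orthogonal to $\mathcal L_j$. If part (b) of phase $j$ made a measurement, this is the last test that was passed. Otherwise $E_j=E_{j-1}+K(a_{j-1})$, and part (c) of the previous phase ensures the claim. For $j=1$, the list $\mathcal L(K(0),0)$ is empty.

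For $1\le j<J$, both $z_j$ and $z_{j+1}$ are $\zeta$-orthogonal to $\mathcal S_j$. We conclude that
$$v_j\text{ and }v_{j+1}\text{ are }3\theta\text{-orthogonal to }\mathcal L_j\quad(1\le j\le J), \tag{6}$$
$$v_{j+1}\text{ is }3\zeta\text{-orthogonal to }\mathcal S_j\quad(1\le j<J). \tag{7}$$

**Step 2: Removing the knowledge of the output.** The replay uses advance knowledge of $\hat x$ only through a short *record*. For each absorption, the record states:

- whether it follows a failed test in (b), occurs in (c), or is the final one;
- how many measurements of the method precede it;
- the position of the absorbed vector in the current test set;
- its rounded coefficient.

Test sets have at most $7e^{\beta m}$ elements. For large $m$, the number of records is therefore at most
$$e^{2n_{\max}\beta m}=e^{\zeta^2m/32}.$$
We consider only records with at most $J_{\max}$ phases and $\sum x_i^2\le1$.

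Fix a record. Follow it in place of the tests, and abort if an instruction cannot be carried out. Every test set is determined by the measurements already made and by the record. So this is an ordinary adaptive procedure, and F5 applies to it. The record determines all $q_j$. The data $\mathcal F_j$ at the end of phase $j$ determine $E_j$, $a_{j-1}$, $a_j$ and $B_j$.

Let $G_j'$ be given by Lemma 3 for $E_j$, and let $h_j'$ be the field built from it. Then $h_j'$ is a copy of $h$ that is independent of $\mathcal F_j$.

**Step 3: The unexplored terms.** Expand $h(a_{j-1}+v_j+v)$ into words with factors $a_{j-1}$, $v_j$ and $v$. Keep the terms with at least three factors from $\{v_j,v\}$. Among these, let $R_j(h)$ collect the terms with no factor $v$, and let $Y_j(h;v)$ collect those with one or two. Put
$$Q_j(v)=\langle\nabla h(a_j),v\rangle+\tfrac12v^\top\nabla^2h(a_j)v.$$
For $j\ge1$ we have the identities
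$$h(a_j)-h(a_{j-1})=Q_{j-1}(v_j)+R_j(h), \tag{8}$$
$$Q_j(v)=\langle g_j,v\rangle+\tfrac12v^\top B_jv+Y_j(h;v)\qquad(j<J). \tag{9}$$

Condition on $\mathcal F_j$, and take $v,v'\perp a_{j-1},v_j$. Words with different patterns of factors are then orthogonal. The terms of $h_j'$ with $i$ factors $v_j$ and $l$ factors $v$ have total covariance
$$\frac{\xi^{(i+l)}(q_{j-1})\,\delta_j^i\,\langle v,v'\rangle^l}{m\,i!\,l!}.$$
Hence $R_j(h_j')$ is centered Gaussian with variance at most $1/m$. The process $Y_j(h_j';\cdot)$ has covariance (5) with
$$s=\xi''(q_{j-1}),\qquad s'=\xi''(q_j),\qquad \kappa=\kappa_j:=\int_{q_{j-1}}^{q_j}\big(\xi''(t)-\xi''(q_{j-1})\big)dt.$$
Its variance at $|v|^2=\delta_{j+1}$ is at most $\xi(q_{j+1})/m\le1/m$. Likewise, $Q_0$ has covariance (5) with $s=0$, $s'=\xi''(0)$ and $\kappa_0=\xi'(0)$.

For each record and each phase that it completes, we require:

1. the bounds of Lemma 3 for $G-G_j'$;
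2. $|R_j(h_j')|\le\zeta$;
3. for $j<J$, the bound of Lemma 5 for $B_j$, $Y_j(h_j';\cdot)$, $\delta=\delta_{j+1}$ and $w=w_j:=w(q_j)$, whenever $B_j$ satisfies the spectral hypothesis of that lemma.

The spectral hypothesis is an $\mathcal F_j$-measurable event, so Lemma 5 applies conditionally. In this subsection $w_0$ means $w(0)$. We also require the bound of Lemma 5 for $Q_0$ with $B=0$, the bound $|h(0)|\le\zeta$, and the conclusion of Lemma 4.

Each requirement fails with probability at most $2e^{-\zeta^2m/8}$. By Step 2, all of them hold simultaneously with probability at least $1-e^{-\zeta^2m/16}$ for large $m$. On this event they hold in particular for the record of the actual replay.

**Step 4: Adding the gains.** By (6) and Lemma 2, every word $X$ in $R_j$ or $Y_j(\cdot\,;v_{j+1})$ has $|P_{E_j}X|\le\eta$. Such a word also has three factors of norm at most $(\delta_j+\delta_{j+1})^{1/2}$. Lemma 3 gives
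$$\frac{|\langle G-G_j',X\rangle|}{\sqrt m}\le\min\big(\tau,\ C_0(\delta_j+\delta_{j+1})^{3/2}\big)\le C\tau^{1/3}(\delta_j+\delta_{j+1}).$$
Since $\sum\delta_j\le1$, replacing $h$ by $h_j'$ in all these terms costs at most $C\tau^{1/3}$ in total. This cost does not depend on $J$.

By Lemma 4, $\dim U_j\le\varepsilon_mm/\zeta=o(m)$, so $\mathcal N_j$ is indeed a net. From (7) we get $|P_{U_j}v_{j+1}|\le6\zeta$ and $|\langle g_j,v_{j+1}\rangle|\le C\zeta$. The first of these bounds implies
$$v_{j+1}^\top B_jv_{j+1}\le v_{j+1}^\top\tilde B_jv_{j+1}+C\zeta.$$
Now sum (8), and use (9) and Step 3. This gives
$$h(\hat x)\le\sum_{j=0}^{J-1}\Big[\frac{\delta_{j+1}}2\Big(w_j+\frac{\xi''(q_j)}{w_j}\Big)+\frac{\kappa_j}{2w_j}\Big]+C\tau^{1/3}+CJ\zeta. \tag{10}$$

Fix $1\le j\le J$ and put $s=\xi''(q_{j-1})$. On $[q_{j-1},q_j]$ we have $\sqrt s\le w_{j-1}\le w(t)\le w_j$. Therefore
$$\frac{\delta_j}2\Big(w_{j-1}+\frac s{w_{j-1}}\Big)+\frac{\kappa_j}{2w_j}\le\frac12\int_{q_{j-1}}^{q_j}\Big(w(t)+\frac s{w(t)}+\frac{\xi''(t)-s}{w(t)}\Big)dt.$$
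Add these inequalities and the term $\kappa_0/2w(0)$. The sum in (10) is then at most $F_\xi(w)$. Our choices of $\tau$ and $\zeta$ make the remaining terms at most $\varepsilon$. Finally, decrease $c$ so that $c\le\zeta^2/16$. ∎

### A.6 Proof of Proposition 2

Take a schedule from Section 3.3 with gain at least $\mathrm{ALG}-\varepsilon/4$. Write $W_j=\operatorname{span}(e_1,\dots,e_j)$.

**Exact gradients.** Consider first the ideal descent, in which $e_{j+1}$ is the direction of $g_j=P_{W_j}^\perp\nabla h(a_j)$. As in the algorithm, $e_1$ is fixed if $\xi'(0)=0$.

For $j\ge1$ we have $\nabla h(a_{j-1})\in W_j$. For $v\perp W_j$, it follows that
$$\langle g_j,v\rangle=\langle\nabla h(a_j)-\nabla h(a_{j-1}),v\rangle.$$
Every word on the right has at least two factors orthogonal to $W_{j-1}$. Every word in the earlier gradients has all but one factor in $W_{j-1}$. So the two families are orthogonal. By F5, $g_j$ is conditionally an isotropic centered Gaussian vector in $W_j^\perp$, and
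$$|g_j|^2\to\xi'(q_j)-\xi'(q_{j-1})\quad\text{in probability}.$$
This also holds for $j=0$. The limit is positive whenever $g_j$ is used.

By the same argument, $h(a_{j+1})-h(a_j)-\sqrt{q_{j+1}-q_j}\,|g_j|$ is conditionally centered with variance at most $1/m$. Hence $h(a_J)$ converges in probability to (3).

**Sampling a cell.** Fix $a$ with $|a|^2=q_j$. Put $r=r_j$ and $m'=\dim a^\perp$. For unit vectors $u\perp a$, let $D_a(u)=f(a+ru)-f(a)$. With $t=\langle u,u'\rangle$, its covariance is
$$\xi(q_j+r^2t)-\xi(q_j)=\sum_{i\ge1}c_it^i,\qquad c_i\ge0,\quad\sum_ic_i\le1.$$

Work in $L^2$ of the uniform distribution of $u$. The integral operator with kernel $t$ has norm $1/m'$. For $i\ge2$, the operator with kernel $t^i$ has norm at most $\mathbb E|t|^i\le1/m'$. Since $\mathbb E\|D_a\|_2^2\le1$, F1 gives
$$\mathbb P(\|D_a\|_2>1+x)\le e^{-m'x^2/2}.$$

The linear part of $D_a$ is $r\langle\nabla f(a),u\rangle$. Hence
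$$m'\,\mathbb E_u[D_a(u)u]=r\,P_{a^\perp}\nabla f(a)+b_a.$$
Here $b_a$ is an isotropic centered Gaussian vector in $a^\perp$, and
$$\mathbb E|b_a|^2=m'^2\sum_{i\ge2}c_i\,\mathbb Et^{i+1}\le m'^2\,\mathbb Et^4\le3.$$

There are at most $e^{C(\varepsilon',J)m}$ possible rounded centers. By a union bound, with probability tending to one, $\|D_a\|_2$ and $|b_a|$ are at most a constant $C'=C'(\varepsilon',J)$ for all of them.

Multiply the sum in line 2 of the algorithm by $m'/(2rn\sqrt m)$. Given $f$ and the past, its mean is $P_{\bar a_j^\perp}\nabla h(\bar a_j)+O(m^{-1/2})$. Its mean squared deviation is at most $m(C'^2+\lambda)/(r^2n)$. Taking $n$ to be a large multiple of $m$ makes all $J$ estimation errors at most $\varepsilon'$, with probability as close to one as desired.

**Comparison.** By F3, the first two derivatives of $h$ on the ball of radius $\sqrt{q_J}<1$ are bounded in expected supremum norm, uniformly in $m$. They are therefore bounded by a constant $L$ with probability as close to one as desired.

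We have $|\bar a_j-a_j|\le\varepsilon'$ and $a_j\in W_j$. Moreover, the ideal vectors $g_j$ that get normalized have norms bounded away from zero with probability tending to one. By induction over the $J$ levels, the actual $e_j$ and $a_j$ are within $C(L)\varepsilon'$ of the ideal ones. This constant depends on the schedule but not on $\varepsilon'$.

Choose $L$, then $\varepsilon'$, and then $n/m$. The final random point has $h(\hat x)=h(\bar a_J)+o(1)$ in probability, by the bound on $\|D_{\bar a_J}\|_2$. So $h(\hat x)\ge\mathrm{ALG}-\varepsilon/2$ with probability as close to one as desired. F4 and the Cauchy–Schwarz inequality give the bound in expectation. The number of evaluations is $2Jn=O(m)$. ∎

### A.7 Remaining proofs

**Proof of Corollary 3.** Theorem 1 and F4 give $\limsup V_N/\sqrt m\le\mathrm{ALG}$. Proposition 2 gives the matching lower bound.

For cumulative regret, each evaluation point is the output of a method with fewer than $N$ evaluations. Its expected value is therefore at most $V_N$. Conversely, run Algorithm 1 and then repeat its output. The first $O(m)$ evaluations cost $O(m^{3/2})=o(N\sqrt m)$.

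For the ball, Proposition 2 applies unchanged. For the upper bound, round the radius of $\hat x$ to a fixed fine grid in $(0,1]$. By Dudley's bound and F1, this changes $h(\hat x)$ by at most $\varepsilon$ outside an exponentially unlikely event.

Extend the stationary field to $\mathbb R^{m+1}$. The sphere of radius $r\le1$ in $\mathbb R^m\times\{0\}$ lies on the unit sphere centered at $(0,\sqrt{1-r^2})$. Queries of the original field are linear queries for the field on that sphere. Apply Theorem 1 in dimension $m+1$ to each grid radius, and take a union bound. ∎

**Proof of Proposition 4.**

*Part 1.* The posterior mean is $\sum_{i\le N}\chi_i\phi_i(x)$. Here the normalized innovations $\chi_i$ are standard normal, and $\sum_i\phi_i(x)^2\le k(x,x)=1$. Hence $\mathbb Ef(\hat x)\le\mathbb E|\chi|\le\sqrt N$.

*Part 2.* Cubic forms make up a space of dimension $\binom{m+2}3$, so that many suitably placed evaluations determine $f$. The normalized maximum $f^*/\sqrt m$ of the pure spherical 3-spin model converges to $E_0\approx1.657>2\sqrt{2/3}$ (Auffinger et al., 2013; Subag, 2017). Convergence in mean follows from F4. Formula (2) gives $\mathrm{ALG}=\int_0^1\sqrt{6t}\,dt=2\sqrt{2/3}$.

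*Part 3.* Let $\Pi$ be the $L^2(\mathcal X)$ projection onto polynomials of degree at most $\bar p$. Their dimension is $D\le(m+1)^{\bar p}$, and their reproducing kernel $Z$ has $Z(x,x)=D$.

An isotropic covariance operator commutes with $\Pi$, so $\Pi h_{>\bar p}$ and $(I-\Pi)h_{>\bar p}$ are independent. Jensen's inequality and F4 give, for large $\bar p$,
$$\mathbb E\sup|h-\Pi h|\le\mathbb E\sup|h_{>\bar p}|\le\varepsilon/4.$$

Evaluate $n=D^2$ uniform points, and put $\hat f=\frac1n\sum_iy(x_i)Z(x_i,\cdot)$. Then
$$\mathbb E\sup|\hat f-\Pi f|^2\le D\,\mathbb E\|\hat f-\Pi f\|_2^2\le\frac{D^2(1+\lambda)}n=1+\lambda.$$
A maximizer of $\hat f$ has expected simple regret at most $\varepsilon\sqrt m/2+2\sqrt{1+\lambda}$, which is at most $\varepsilon\sqrt m$ for large $m$. ∎
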